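# Coercive P₀ complementarity problems admit no evaluation bound polynomial in n and 1/ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods for the nonlinear complementarity problem (NCP) converge globally for coercive $P_0$-functions. We show that this guarantee cannot be made polynomial by any method, deterministic or randomized, that learns the function through its values and derivatives. For all sufficiently large $K$ and $n$ we construct smooth coercive maps of $\mathbb R^n$ that are $K$-Lipschitz in the maximum norm and whose Jacobians have all principal minors equal to one. Reducing the natural residual below $1/32$ on these maps takes
$$n^{c\min\{K^{1/3},\ \log n/\log\log n\}}$$
evaluations, where $c>0$ is an absolute constant. This is superpolynomial as soon as $K$ tends to infinity with $n$. For 1-Lipschitz maps and a fixed small tolerance $\varepsilon$, the bound becomes $n^{\Omega(\varepsilon^{-1/3})}$ for large $n$.

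**Keywords:** nonlinear complementarity problem; $P_0$-function; NCP-function; global convergence; evaluation complexity

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The problem NCP$(F)$ asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and measure accuracy by the natural residual $\operatorname{res}(x)=\|\min\{x,F(x)\}\|$.

Many methods use the NCP-functions of Kanzow and Kleinmichel [1],
$$\phi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad 0<\lambda<4,$$
and minimize $\theta_\lambda(x)=\frac12\sum_i\phi_\lambda(x_i,F_i(x))^2$. Xie and Deng [2], following Yamashita and Fukushima [3], perturb the corresponding Newton equation so that it is always solvable for a $P_0$-function. They prove that every accumulation point of their iterates solves the NCP. Regularization methods have similar guarantees [4, 5].

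These theorems do not say how much work precedes the fast local phase. We ask whether the $P_0$-property allows a bound that is polynomial in $n$, in the Lipschitz constant $K$ of $F$, and in the reciprocal of the tolerance $\varepsilon$.

The question needs a hypothesis that forces a solution to exist. Otherwise the $P_0$-function $(0,\dots,0,g(x_1,\dots,x_{n-1}))$ encodes a blind search for a point with $g\ge0$. We impose the strong coercivity condition
$$x-F(x)\in[\tfrac14,\tfrac34]^n\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

Under (1), polynomial bounds hold if $F$ is monotone [6], or if $x-F(x)$ is a contraction in the maximum norm [7]. With no structural assumption the problem is that of finding a Brouwer fixed point, which needs exponentially many evaluations [8, 9]. For affine $F$, interior point methods reach beyond monotonicity, with bounds that depend on the handicap of the matrix [10, 11].

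We show that the answer for $P_0$-functions is negative. Every method needs $n^{c\min\{K^{1/3},\,\log n/\log\log n\}}$ evaluations to reach a residual below $1/32$, even when (1) holds and every principal minor of $F'(x)$ equals one (Theorem 13). We know of no earlier result that excludes a bound polynomial in $n$, $K$ and $1/\varepsilon$ for this class.

The closest earlier work concerns unique sink orientations of cubes, a discrete abstraction of the $P$-matrix linear complementarity problem. Schurr and Szabó [12] proved an almost quadratic query lower bound, and a superpolynomial bound was recently obtained in [13]. We borrow two ideas. From [12] we take the reuse of free coordinates once a few others have been fixed. From [13] we take an induction in which every point that an algorithm can find has many certified violations. Our maps are also continuous analogues of the Boolean networks with acyclic local interaction graphs studied in [14].

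We know of no way to turn a general unique sink orientation into a comparably hard $P_0$-function with a moderate Lipschitz constant. The difficulty lies in the transitions between discrete states, where both the $P_0$-property and the hardness must persist. We control these transitions by overlapping regions, called charts, that tolerate small changes in all variables together with arbitrary changes in a few.

## 2 Preliminaries

**Definition 1** A map $F$ is a *$P_0$-function* if for all $x\ne y$ there is an $i$ with $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. It is a *$P$-function* if the inequality can always be made strict.

The NCP of a $P$-function has at most one solution. We use two known results.

**Theorem 2** (see [15] and [16, Theorem 5.2]) *If $F$ is differentiable on $\mathbb R^n$ and all principal minors of $F'(x)$ are positive for every $x$, then $F$ is a $P$-function.*

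**Lemma 3** (see [17] and [18, Theorem 2.10])

(a) *Consider $u$ random numbers in an interval of length $\ell$, either independent or sampled without replacement from a finite population. Their mean exceeds its expectation by at least $a>0$ with probability at most $e^{-2ua^2/\ell^2}$. The same bound holds for the lower tail.*

(b) *A hypergeometric variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.*

Put $[n]=\{1,\dots,n\}$ and $X_n=[-1,1]^n$. Let $\Pi_a$ be the projection of $\mathbb R$ onto $[-a,a]$. We write $\Pi=\Pi_1$ and apply it to vectors componentwise.

For an integer $1\le h\le n$, let $\|u\|_{(h)}$ be the mean of the $h$ largest numbers among $|u_1|,\dots,|u_n|$. This is a norm. It is nondecreasing in each $|u_i|$, nonincreasing in $h$, and at most $\|u\|$.

Fix an integer $L\ge1$ and an even integer $p\ge p_0L^{12}$, where $p_0$ is a large absolute constant. Set
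$$S=L+3,\quad m=p^L,\quad H=pm,\quad \eta=\frac1{64L^2(L+5)},\quad \Delta=16L\eta,\quad \zeta=e^{-\sqrt p},$$
and, for $0\le k\le L$,
$$n_k=p^{4L+3+2k},\qquad \delta_k=p^{-1-4k},\qquad v_k=\frac12-\frac{k}{4L},\qquad r_k=4(L-k+1)\eta .$$
We choose $p_0$ so that
$$p\ge16\eta^{-2},\qquad 6Sn_Le^{-p\eta^2/8}\le\zeta,\qquad 2S(2S)^{mL}e^{-H/4}\le\zeta,\qquad (3L+1)m^L\zeta\le\sqrt\zeta. \tag{2}$$
This is possible because $p\eta^2\ge\sqrt{p_0\,p}/384^2$ and $L^2\log p\le p^{1/6}\log p$.

For $x\in X_n$ let $Q(x)=\{y\in X_n:\|y-x\|\le\eta/4\}$.

**Definition 4** A map $f:X_n\to X_n$ is *admissible* if it is $\eta^{-1}$-Lipschitz and, for every $x$, the indices can be ordered so that on $Q(x)$ each $f_i$ depends only on the variables that precede $i$.

The order may change with $x$.

**Definition 5** A *chart* of $f:X_n\to X_n$ is a triple $(U,\sigma,\psi)$ with $U\subseteq[n]$, $\sigma\in\{\pm1\}^U$ and $\psi:X_n\to\mathbb R$, such that:

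(a) $\psi$ depends only on $x_U$, and $|\psi(x)-\psi(y)|\le\|x-y\|_{(H)}$;

(b) if $\psi(x)>0$, then $f_i(x)=\sigma_i$ for all $i\in U$.

A point $x$ *lies in* the chart if $\psi(x)>0$. For $n=n_k$, the chart is *rich* if every $x$ lying in it has at least $\delta_kn_k$ indices $i\in U$ with $1-\sigma_ix_i\ge v_k$. Otherwise it is *poor*.

In a chart, $1-\sigma_ix_i=|x_i-f_i(x)|$. Thus a point in a rich chart violates the equation $x=f(x)$ by at least $1/4$.

A *query* to $f$ at $x$ returns the restriction of $f$ to $Q(x)$.

**Definition 6** A *hard pair of level $k$* is a random pair $(f,\mathcal A)$, taking finitely many values, with the following properties.

(a) The map $f:X_{n_k}\to X_{n_k}$ is admissible.

(b) $\mathcal A$ is a family of at most $2(2S)^{mk}$ charts $\alpha=(U_\alpha,\sigma^\alpha,\psi_\alpha)$ of $f$, and $\max_\alpha\psi_\alpha(x)\ge r_k$ for all $x$.

(c) For every deterministic algorithm making at most $m^k$ queries to $f$, the probability that some query point lies in a poor chart of $\mathcal A$ is at most $(3k+1)m^k\zeta$.

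**Lemma 7** *There is a hard pair of level $0$.*

*Proof* Let $f$ be the constant map with a uniformly random value $\sigma\in\{\pm1\}^{n_0}$. Let $a(x)$ be the mean of the numbers $1-\sigma_ix_i$. Take the two charts with $U=[n_0]$ and functions $a-\frac34$ and $\frac78-a$. Their maximum is at least $\frac1{16}\ge r_0$.

If $a(x)>\frac34$, then more than $n_0/8$ of the numbers $1-\sigma_ix_i$ are at least $\frac12$. So the first chart is rich. By Lemma 3(a), a fixed point of $X_{n_0}$ lies in the second chart with probability at most $e^{-n_0/128}\le\zeta$. □

## 3 Construction and admissibility

In this section and the next, we assume that a hard pair of level $k<L$ exists and construct one of level $k+1$. The number of queries grows by the factor $m=p^L$, while the dimension grows only by $p^2$.

Write $n=n_k$ and $N=n_{k+1}=p^2n$. Put
$$z_s=np^{s-S},\quad h_s=\tfrac12\delta_kz_s\quad(1\le s\le S),\qquad b_s=v_{k+1}+s\Delta\quad(1\le s\le S+1).$$
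The numbers $z_s$ and $h_s$ are integers, $h_1=\frac12p^{3L-2k}\ge H$, and $b_{S+1}=v_k-\Delta$.

A *phase* $P$ consists of three independent random objects:

- a copy $(f,\mathcal A)$ of the hard pair;
- a uniformly random partition of $[N]$ into *cells* $G_i^+,G_i^-,G_i^0$, $i\in[n]$, of sizes $p$, $p$ and $p^2-2p$;
- a uniformly random chain $Z_1\subset\dots\subset Z_S=[n]$ with $|Z_s|=z_s$.

We call $B_i=G_i^+\cup G_i^-\cup G_i^0$ a *block*. Set
$$W_s=\bigcup_{i\in Z_s}(G_i^+\cup G_i^-)\quad(1\le s\le S),\qquad W_{S+1}=[N],$$
and let $\xi_c=\pm1$ for $c\in G_i^\pm$.

The idea is as follows. Each variable of $f$ is replaced by the mean of a block. The hidden cells $G_i^\pm$ test whether the equation for $f$ is nearly solved. If it is, their components are switched to $\xi$. Once the variables in some $W_s$ are close to $\xi$, they keep the switch on by themselves, and the other variables can be used for a new problem.

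For $x\in X_N$ let $\hat x_i$ and $\tilde x_i$ be the means of $x$ over $B_i$ and $G_i^0$. Both maps are 1-Lipschitz, and
$$\|\hat x-\tilde x\|\le4/p\le\eta/4. \tag{3}$$
Let $e_i^\pm(x)\in[0,2]$ be the mean of $1-\xi_cx_c$ over $c\in G_i^\pm$. Extending vectors to $\mathbb R^n$ by zeros, define
$$D_s=\big\|(\max\{e_i^+,e_i^-\})_{i\in Z_s}\big\|_{(h_s)},\qquad M_s=\min_{j\le s}D_j,$$
$$E_{\alpha,s}=\big\|(e_i^{\sigma^\alpha_i})_{i\in Z_s\cap U_\alpha}\big\|_{(h_s)},\qquad E_\alpha=\min_{s\le S}E_{\alpha,s}\qquad(\alpha\in\mathcal A).$$
These functions are 1-Lipschitz, and $E_\alpha\le M_S$. The function $M_s$ depends only on the variables in $W_s$. Both $E_\alpha(x)$ and $\psi_\alpha(\tilde x)$ depend only on those in
$$V_\alpha=\bigcup_{i\in U_\alpha}\big(G_i^0\cup G_i^{\sigma_i^\alpha}\big).$$

Define the switch
$$\tau(x)=\Pi\Big(\eta^{-1}\max_{\alpha\in\mathcal A}\min\{\psi_\alpha(\tilde x)-2\eta,\ b_{S+1}+\eta-E_\alpha(x)\}\Big) \tag{4}$$
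and the map $g:X_N\to X_N$ by
$$g_c(x)=\begin{cases}f_i(\hat x),&c\in G_i^0,\\ \max\{f_i(\hat x),\tau(x)\},&c\in G_i^+,\\ \min\{f_i(\hat x),-\tau(x)\},&c\in G_i^-.\end{cases}$$
The definitions give
$$\psi_\alpha(\hat x)>0\ \Longrightarrow\ g_c(x)=\sigma^\alpha_i\ \text{ for } c\in V_\alpha\cap B_i, \tag{5}$$
$$\psi_\alpha(\tilde x)\ge3\eta\ \text{ and }\ E_\alpha(x)\le b_{S+1}\ \Longrightarrow\ g_c(x)=\xi_c\ \text{ for }c\in W_S. \tag{6}$$
Some $\alpha$ always has $\psi_\alpha(\tilde x)\ge r_k\ge3\eta$. Hence (6) yields
$$M_S(x)\le b_{S+1}\ \Longrightarrow\ g_c(x)=\xi_c\ \text{ for }c\in W_S. \tag{7}$$

Finally, with $t_+=\max\{t,0\}$, let
$$\Gamma(u,a,a')=\Pi_{(u-1)_+}(a)+\Pi_{(-u-1)_+}(a'),\qquad u\in\mathbb R,\quad a,a'\in[-1,1].$$
At most one summand is nonzero. The function $\Gamma$ is 1-Lipschitz, equals $a$ for $u\ge2$, and equals $a'$ for $u\le-2$.

Put $u_s=(M_s-b_s)/\eta$ for $1\le s\le S$, so that $u_{s+1}\le u_s-16$. For a map $w:X_N\to X_N$ define $P[w]:X_N\to X_N$ by
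$$P[w]_c=\begin{cases}g_c,&c\in W_1,\\ \Gamma(u_s,g_c,w_c),&c\in W_{s+1}\setminus W_s,\ 1\le s\le S.\end{cases}$$
In particular,
$$M_S(x)\ge b_S+2\eta\ \Longrightarrow\ P[w](x)=g(x). \tag{8}$$

**Lemma 8** *If $w$ is admissible, then so is $P[w]$.*

*Proof* The functions $f_i(\hat x)$, $\tau$, $u_s$ and $w_c$ are $\eta^{-1}$-Lipschitz, and they are combined by 1-Lipschitz operations. It remains to find an order on $Q=Q(x)$.

The points $\hat y$, $y\in Q$, belong to $Q(\hat x)$. The order for $f$ on $Q(\hat x)$ orders the blocks. By the *block order* we mean any order of $[N]$ that refines it. Note also that $|u_s(y)-u_s(x)|\le\frac14$ on $Q$. There are two cases.

*Case 1: $u_S(x)\ge3$.* Then $P[w]=g$ on $Q$. Call $\alpha$ relevant if $\psi_\alpha(\tilde y)>\eta$ for some $y\in Q$, and let $V$ be the union of the sets $V_\alpha$ over relevant $\alpha$.

Every other chart contributes at most $-\eta$ to the maximum in (4). Thus, on $Q$, the function $\tau$ depends only on the variables in $V$. For a relevant $\alpha$, (3) gives $\psi_\alpha(\hat y)>\eta-\eta/2-\eta/4>0$ for every $y\in Q$. By (5), the components of $g$ in $V$ are constant on $Q$. List $V$ first and the remaining indices in the block order.

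*Case 2: $u_S(x)<3$.* Let $s$ be the least index with $u_s(x)<3$. On $Q$ we have $M_S<b_s+4\eta\le b_{S+1}$, so the components of $g$ in $W_S$ are constant by (7). Moreover $u_j>2$ for $j<s$ and $u_j<-2$ for $j>s$. Therefore $P[w]_c$ is constant for $c\in W_s$ and equals $w_c$ for $c\notin W_{s+1}$.

List $W_s$ first, recalling that $u_s$ depends only on these variables. If $s<S$, complete the list in the order for $w$ on $Q$. If $s=S$, the remaining components are $\Gamma(u_S(y),f_i(\hat y),w_c(y))$. Since $u_S$ varies by at most $\frac12$, one of the two summands of $\Gamma$ vanishes throughout $Q$ for all these components. Complete the list in the order for $w$ if the first vanishes, and in the block order otherwise. □

We next define the *local charts* of $P$. For $1\le s\le S$, the chart $\beta_s$ has index set $W_s$, signs $\xi$, and function
$$\min\{M_{s-1}-b_{s-1},\ b_{s+1}-M_s\}-2\eta,$$
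with the first entry omitted when $s=1$. Each $\alpha\in\mathcal A$ gives two further charts, with the signs in (5) and (6):

- $\alpha'$ has index set $V_\alpha$ and function $\min\{\psi_\alpha(\tilde x)-3\eta,\ E_\alpha-b_S-2\eta\}$;
- $\alpha''$ has index set $V_\alpha\cup W_S$ and function $\min\{\psi_\alpha(\tilde x)-3\eta,\ b_{S+1}-E_\alpha,\ M_S-b_S-2\eta\}$.

The signs in (5) and (6) agree on $V_\alpha\cap W_S$.

**Lemma 9** *For every $w$ the following statements hold.*

(a) *The local charts are charts of $P[w]$.*

(b) *If $x$ lies in $\beta_s$ with $s<S$, then $M_S(x)<b_{S+1}$ and $P[w]_c(x)=w_c(x)$ for $c\notin W_{s+1}$.*

(c) *At every $x$, the function of some local chart is at least $r_k-3\eta$.*

*Proof* Each function depends only on the stated index set. For $x,y\in X_N$, let $\omega_i$ be the largest absolute difference between the means of $x$ and $y$ over one of the three cells of $B_i$. Since $h_s\ge H$ and the blocks are disjoint, the function $\psi$ of any local chart satisfies
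$$|\psi(x)-\psi(y)|\le\|\omega\|_{(H)}\le\|x-y\|_{(H)}. \tag{9}$$

If $x$ lies in $\beta_s$, then $M_S\le M_s<b_{S+1}$, and (7) applies. Also $u_j>2$ for $j<s$. For $j>s$ we have $M_j\le M_s<b_{s+1}-2\eta$, so $u_j<-2$. This proves (a) for $\beta_s$, and also (b).

If $x$ lies in $\alpha'$ or $\alpha''$, then (8) applies because $E_\alpha\le M_S$. Statement (a) now follows from (3), (5) and (6).

For (c), note that $\Delta/2-2\eta\ge r_k-3\eta$. If $M_s(x)\le b_s+\Delta/2$ for some $s$, take $\beta_s$ for the least such $s$. Otherwise $M_S(x)>b_S+\Delta/2$. Choose $\alpha$ with $\psi_\alpha(\tilde x)\ge r_k$. Take $\alpha'$ if $E_\alpha(x)\ge b_S+\Delta/2$, and $\alpha''$ if not. □

Some variables will be occupied by earlier phases. Call $Y\subseteq[N]$ *thin* for $P$ if, with at most $m$ exceptions, each cell has at most a fraction $\eta/2$ of its elements in $Y$. Let $x^Y$ be obtained from $x$ by setting the entries in $Y$ to zero.

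**Lemma 10** *Let $Y$ be thin for $P$, and let $(U,\sigma,\psi)$ be a local chart.*

(a) *$|\psi(x)-\psi(x^Y)|\le\eta$ for all $x$.*

(b) *Suppose that the chart is not $\beta_1$ and that $x$ lies in it. Then at least $\eta^2ph/4$ indices $c\in U\setminus Y$ satisfy $1-\sigma_cx_c\ge v_{k+1}$. Here $h=h_{s-1}$ for $\beta_s$, and $h=h_S$ for $\alpha'$ and $\alpha''$.*

*Proof* For the pair $x,x^Y$, all $\omega_i$ are at most $1$, and all but $m$ of them are at most $\eta/2$. Thus $\|\omega\|_{(H)}\le\eta/2+m/H\le\eta$, and (9) gives (a).

For (b) we use the following fact twice: if numbers in $[0,2]$ have mean greater than $a\ge2\eta$, then more than a fraction $\eta$ of them exceed $a-2\eta$.

In the charts $\beta_s$, $\alpha'$ and $\alpha''$ we have $D_{s-1}>b_1$, $E_{\alpha,S}>b_1$ and $D_S>b_1$, respectively. So there are more than $\eta h$ cells of size $p$ inside $U$ on which $1-\sigma_cx_c$ has mean greater than $b_1-2\eta$. Each contains more than $\eta p$ indices with $1-\sigma_cx_c>b_1-4\eta\ge v_{k+1}$.

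At most $m\le\eta h/2$ of these cells are exceptional. Each of the others has at most $\eta p/2$ elements in $Y$. At least $(\eta h/2)(\eta p/2)$ indices remain. □

## 4 Repeated construction and hardness

Take independent phases $P_1,\dots,P_m$ and put
$$f^*=P_1[P_2[\cdots P_m[0]\cdots]].$$
This map is admissible by Lemma 8.

Call the local charts $\beta_s$ with $s<S$ *passing*. Such a chart *occupies* the set $W_{s+1}$ and has *cost* $z_{s+1}$. A *route* is a sequence $(\gamma_1,\dots,\gamma_j)$, where $\gamma_t$ is a local chart of $P_t$, that ends at the first index $j$ at which one of the following happens:

- $\gamma_j$ is not passing;
- the total cost exceeds $n$;
- $j=m$.

For $t\le j$ let $Y_t$ be the union of the sets occupied by $\gamma_1,\dots,\gamma_{t-1}$. Since $|W_s|=2pz_s$, we have $|Y_t|\le2pn=2N/p$.

Let $\mathcal G$ be the event that $Y_t$ is thin for $P_t$, for every route and every $t$. On $\mathcal G$, let $\mathcal A^*$ contain one triple for each route. Writing $\gamma_t=(U_t,\sigma^t,\psi_t)$, this triple is
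$$U=\bigcup_{t\le j}(U_t\setminus Y_t),\qquad \sigma=\sigma^t\ \text{on }U_t\setminus Y_t,\qquad \psi(x)=\min_{t\le j}\psi_t(x^{Y_t})-\eta. \tag{10}$$
The union is disjoint, because $U_t\subseteq Y_{t+1}$ for $t<j$. Off $\mathcal G$, let $\mathcal A^*$ consist of the single poor chart with $U=\emptyset$ and $\psi\equiv1$.

We say that $x$ *opens* a phase if $M_S(x)<b_{S+1}$ for that phase.

**Lemma 11** *The family $\mathcal A^*$ satisfies Definition 6(b) at level $k+1$. The event $\mathcal G$ has probability at least $1-\zeta$. On $\mathcal G$, every point lying in a poor chart opens all $m$ phases.*

*Proof* The first claim is clear off $\mathcal G$, so assume $\mathcal G$. The function in (10) depends only on $x_U$ and is 1-Lipschitz for $\|\cdot\|_{(H)}$. If $\psi(x)>0$, then $x$ lies in every $\gamma_t$ by Lemma 10(a). For $c\in U_t\setminus Y_t$, Lemma 9(b) gives $f^*_c(x)=P_t[\cdots]_c(x)$, which equals $\sigma_c$ by Lemma 9(a). So (10) is a chart of $f^*$.

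Given $x$, choose $\gamma_1,\gamma_2,\dots$ successively by applying Lemma 9(c) at the points $x^{Y_t}$. The resulting route has $\psi(x)\ge r_k-4\eta=r_{k+1}$. With $A=2(2S)^{mk}$, the number of routes is at most $mS^{m-1}(S+2A)\le(2S)^mA$. This proves the first claim.

Next we identify rich charts. If $\gamma_j$ is not passing, Lemma 10(b) supplies at least $\eta^2ph_{S-1}/4=\eta^2\delta_kn/8$ indices with $1-\sigma_cx_c\ge v_{k+1}$.

Suppose instead that the total cost exceeds $n$. The charts of type $\beta_1$ cost at most $mz_2=n/p\le n/2$ altogether. A passing chart $\beta_s$ with $s\ge2$ supplies at least
$$\eta^2ph_{s-1}/4=\eta^2\delta_kz_{s+1}/(8p)$$
such indices, and different phases supply disjoint sets.

In both situations there are at least $\eta^2\delta_kn/(16p)\ge\delta_{k+1}N$ indices, by (2). Hence a poor chart comes from $m$ passing charts. By Lemma 9(b), its points open all phases.

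Finally we estimate the probability of $\mathcal G$. There are at most $mS^m\le(2S)^m$ choices of $t$ and of the types of $\gamma_1,\dots,\gamma_{t-1}$. For each choice, $Y_t$ is independent of $P_t$ and has density at most $2/p\le\eta/4$.

If $Y_t$ is not thin, it has density greater than $\eta/2$ in the union of some $m$ cells. For fixed cell labels, that union is a uniformly random set of size at least $mp$. By Lemma 3(a) and (2), the event $\mathcal G$ fails with probability at most
$$(2S)^m(3n)^me^{-mp\eta^2/8}\le\zeta.\qquad\square$$

**Theorem 12** *There is a hard pair of level $k$ for every $0\le k\le L$.*

*Proof* By Lemmas 7, 8 and 11, it suffices to verify Definition 6(c) for $(f^*,\mathcal A^*)$. Fix a deterministic algorithm with at most $m^{k+1}$ queries.

Say that $x$ *reaches* phase $t$ if it opens phases $1,\dots,t-1$. Let $\mathcal E_t$ be the event that one of the first $m^k$ queries reaching phase $t$ opens it. Suppose that no $\mathcal E_t$ occurs. Then the first query reaching phase $t+1$ comes at least $m^k$ steps after the first query reaching phase $t$. Consequently none of the first $m^{k+1}$ queries opens all phases. By Lemma 11, it is enough to prove
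$$\Pr(\mathcal E_t)\le(3k+3)m^k\zeta, \tag{11}$$
since $\zeta+(3k+3)m^{k+1}\zeta\le(3k+4)m^{k+1}\zeta$.

Fix $t$. Condition on all other phases and on the blocks $B_i$ of $P_t$, but not on their division into cells. From now on the notation of Section 3 refers to $P_t$. Let $f^\circ$ be obtained from $f^*$ by replacing $P_t[\cdots]$ with the map whose components are $f_i(\hat x)$, $c\in B_i$. The map $f^\circ$ does not depend on the cells or on the chain of $P_t$.

If $x$ does not reach phase $t$, then (8) applies throughout $Q(x)$ to some earlier phase. Hence $f^*=f^\circ$ on $Q(x)$, and this restriction does not depend on $f$.

Call $x$ *quiet* if $E_\alpha(x)\ge b_{S+1}+3\eta$ for every $\alpha$ with $\psi_\alpha(\hat x)>0$. Let $x$ be quiet and $y\in Q(x)$. Every $\alpha$ then satisfies either $\psi_\alpha(\tilde y)\le\eta/2$, by (3), or $E_\alpha(y)\ge b_{S+1}+2\eta$. Thus $\tau(y)=-1$. The second alternative holds for at least one $\alpha$, so $M_S(y)>b_{S+1}$. It follows that $x$ does not open $P_t$ and, by (8), that $f^*=f^\circ$ on $Q(x)$.

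Now run the algorithm on $f^\circ$. Let $x^1,\dots,x^q$, with $q\le m^k$, be its first $m^k$ queries reaching phase $t$, or all of them if there are fewer. This part of the run can be simulated by querying $f$ only at $\hat x^1,\dots,\hat x^q$. Except with probability $(3k+1)m^k\zeta$, none of these points lies in a poor chart of $\mathcal A$.

Condition on a pair $(f,\mathcal A)$ for which this is so. The points $x^1,\dots,x^q$ are now fixed, whereas the cells and the chain are still uniformly random. Let $x$ be one of the points. By Lemma 3(a),
$$e_i^\pm(x)\ge1\mp\hat x_i-\eta\qquad\text{for all }i\text{ and both signs}, \tag{12}$$
except with probability $2ne^{-p\eta^2/2}\le\zeta$.

Each $\alpha$ with $\psi_\alpha(\hat x)>0$ is rich. So the set $I_\alpha=\{i\in U_\alpha:1-\sigma_i^\alpha\hat x_i\ge v_k\}$ has at least $\delta_kn$ elements, and $|I_\alpha\cap Z_s|$ is hypergeometric with mean at least $2h_s\ge2H$. By Lemma 3(b),
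$$|I_\alpha\cap Z_s|\ge h_s\qquad\text{for all such }\alpha\text{ and all }s, \tag{13}$$
except with probability $2S(2S)^{mk}e^{-H/4}\le\zeta$.

Together, (12) and (13) give $E_\alpha(x)\ge v_k-\eta\ge b_{S+1}+3\eta$, so $x$ is quiet. Therefore all of $x^1,\dots,x^q$ are quiet, except with total probability $(3k+3)m^k\zeta$. When they are all quiet, the run on $f^*$ coincides with the simulated part of the run on $f^\circ$, and $\mathcal E_t$ does not occur. This proves (11). □

## 5 Complexity results

An *evaluation* of $F$ at $x\in\mathbb R^n$ returns $F(x)$ and the derivatives of all orders at $x$. A *method* chooses its evaluation points adaptively, possibly at random, with unlimited computation in between. Its output counts as one of these points.

**Theorem 13** *There are absolute constants $c,C>0$ such that, for all $K\ge C$ and $n\ge C$, there is a finitely supported probability distribution on $C^\infty$ maps $F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

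(a) *Every principal minor of $F'(x)$ equals one for every $x$, and (1) holds. In particular, $F$ is a $P$-function, and NCP$(F)$ has exactly one solution, which lies in $[\frac14,\frac34]^n$.*

(b) *$\|F'(x)\|\le K$ and $\|F'(x)-F'(y)\|\le CnK^2\|x-y\|$ for all $x,y$.*

(c) *For every method using at most*
$$T=n^{c\min\{K^{1/3},\ \log n/\log\log n\}}$$
*evaluations, with probability at least $1-1/n$ all its evaluation points satisfy $\operatorname{res}(x)\ge1/32$.*

*Proof* Let $\Lambda$ be the minimum in the exponent. Put $L=\lfloor\Lambda/117\rfloor$, and let $p$ be the largest even integer with $p^{9L}\le n$. For large $C$ we have
$$L\ge\max\{1,\Lambda/234\},\qquad p\ge\tfrac12(\log n)^{13}\ge p_0L^{12},\qquad p\ge n^{1/(18L)}.$$
Moreover $n_L\le n$ and $1+\eta^{-1}\le385L^3\le K$. We construct $F$ in dimension $n_L$ and append the components $F_i(x)=x_i-\frac12$ for $i>n_L$.

Let $(f,\mathcal A)$ be a hard pair of level $L$. Fix a smooth probability density supported in $[-1,1]$, rescale it to $[-\eta/8,\eta/8]$, and let $\kappa$ be the product of $n_L$ copies. Define
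$$\bar f=(f\circ\Pi)*\kappa,\qquad F(x)=\tfrac14\big(y-\bar f(y)\big),\quad\text{where } y=4x-(2,\dots,2)^T .$$
The map $\bar f$ is smooth, is $\eta^{-1}$-Lipschitz, and takes values in $X_{n_L}$. This gives (1) and the first bound in (b). The second follows from
$$\|\bar f'(y)-\bar f'(y')\|\le\eta^{-1}\int|\kappa(y-u)-\kappa(y'-u)|\,du=O(n\eta^{-2})\|y-y'\|.$$

On the ball of radius $\eta/8$ about $y$, the map $\bar f$ involves only values of $f$ on $Q(\Pi y)$. There each $\bar f_i$ depends only on the variables preceding $i$ in the order for $Q(\Pi y)$. So $F'(x)=I-\bar f'(y)$ is unit triangular after a simultaneous permutation of rows and columns, and all its principal minors equal one.

By Theorem 2, $F$ is a $P$-function. By (1) and Brouwer's theorem, it has a zero in $[\frac14,\frac34]^n$. This proves (a).

For (c), note that (1) gives $F(x)<x$ componentwise, so $\operatorname{res}(x)=\|F(x)\|$. Also $\|\bar f(y)-f(\Pi y)\|\le\frac18$. If $\Pi y$ lies in a rich chart, then
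$$4\operatorname{res}(x)\ge\|y-f(\Pi y)\|-\tfrac18\ge\|\Pi y-f(\Pi y)\|-\tfrac18\ge v_L-\tfrac18=\tfrac18 .$$
Every point of $X_{n_L}$ lies in some chart. Hence $\operatorname{res}(x)<1/32$ forces $\Pi y$ to lie in a poor one.

An evaluation of $F$ at $x$ is simulated by one query to $f$ at $\Pi y$. After fixing the random choices of the method, Theorem 12 and (2) bound its probability of success within $m^L$ evaluations by $\sqrt\zeta\le1/n$. Finally,
$$m^L=p^{L^2}\ge n^{L/18}\ge n^{\Lambda/4212}.\qquad\square$$

**Corollary 14** *Consider methods that succeed with probability at least $1/2$ on every problem in the class named.*

(a) *For smooth $K$-Lipschitz $P_0$-functions satisfying (1), no method reaches $\operatorname{res}(x)<1/32$ with a number of evaluations polynomial in $n$, $K$ and the Lipschitz constant of $F'$. No bound $a(K)\,n^d$ holds either, for any function $a$ and any constant $d$.*

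(b) *Consider smooth coercive 1-Lipschitz $P_0$-functions with $F_i(x)>0$ whenever $x_i\ge1$. For small $\varepsilon$ and large $n$, reaching $\operatorname{res}(x)<\varepsilon$ takes $n^{\Omega(\min\{\varepsilon^{-1/3},\,\log n/\log\log n\})}$ evaluations in the worst case.*

*Proof* For the first claim in (a), take $K=(\log n)^3$ in Theorem 13. For the second, fix $K\ge C$ with $cK^{1/3}>d$ and let $n\to\infty$.

For (b), take $K=1/(32\varepsilon)$ and replace $F$ by $F/K$. Since $F(x)<x$, we have $|\min\{x_i,F_i(x)/K\}|\ge|F_i(x)|/K$. So the residual is reduced by at most the factor $K$. □

The next statement applies in particular to both algorithms of [2], when the trial points of their line searches are counted.

**Corollary 15** *Let $0<\lambda<4$. In the situation of Theorem 13(c), with probability at least $1-1/n$, all evaluation points satisfy $\theta_\lambda(x)\ge2^{-15}(4-\lambda)^2$.*

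*Proof* It suffices to verify the standard estimate $|\phi_\lambda(a,b)|\ge(1-\lambda/4)|a|$ for $a\le b$. It is clear if $b\le0$. Let $b>0$, and denote the square root in $\phi_\lambda$ by $R$. Since $\big||a|-b\big|\le R\le|a|+b$, we have $0\le R+a+b\le4b$. The estimate follows from $|\phi_\lambda(a,b)|\,(R+a+b)=(4-\lambda)|a|b$. □

## 6 Concluding remarks

The problems of Theorem 13 satisfy the usual hypotheses of the convergence theory for Newton-type methods. The merit function $\theta_\lambda$ has bounded level sets, the solution is unique and strictly complementary, and the Jacobian is a $P$-matrix everywhere. Nevertheless, a fixed accuracy takes superpolynomially many evaluations when the Lipschitz constant is polylogarithmic. No choice of NCP-function, perturbation or line search avoids this. A polynomial bound must involve further information, such as monotonicity or a bound on the inverses of the Newton matrices.

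The result concerns methods that access $F$ only by evaluations. It says nothing about affine $F$, which a single evaluation determines, and we do not claim that the exponent $1/3$ is optimal. We leave open whether polynomially many evaluations suffice for each fixed $K$ and $\varepsilon$.
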